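# Randomized Algorithms on APSA-Cubes: Exponents 4/3, 5/3, and 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

APSA-cubes are completely unimodal pseudo-boolean functions designed by Björklund, Sandberg, and Vorobyov to slow down the All Profitable Switches Algorithm. We determine the running times of three standard randomized algorithms on them. From a uniformly random vertex of the $n$-dimensional cube, the expected number of steps is asymptotically $(9/4\pi)^{1/3}n^{4/3}$ for Random Multiple Switches, $\frac3{10}(3/\pi^2)^{1/3}n^{5/3}$ for Random Single Switch (Random-Edge), and $\frac5{72}n^2$ for the Kalai–Ludwig algorithm (Random-Facet). The exponents are the same from the worst starting vertex. The previous upper bounds were $O(n^2)$, $O(n^3)$, and $O(n^3)$.

## 1 Introduction

An injective function on $\{0,1\}^n$ is a *completely unimodal pseudo-boolean function* (CUPBF) if each face of the cube contains exactly one local maximum. The orientations induced by CUPBFs, called acyclic unique sink orientations, are a common model for the simplex method and for strategy improvement in games.

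Björklund, Sandberg & Vorobyov (2002) compared five algorithms on CUPBFs. To force a quadratic number of steps from the All Profitable Switches Algorithm (APSA), they constructed the *APSA-cubes*. They then ran three randomized algorithms on these cubes, in dimensions up to 32. All three did much better than the available bounds, and the two single switch algorithms appeared about equally fast. We ask what laws lie behind these measurements. The answer is that the three algorithms have three different exponents, two of them fractional.

Later research concentrated on worst-case instances. The APSA can be exponential (Schurr & Szabó 2005). Random-Edge can be superpolynomial (Matoušek & Szabó 2006), and in the worst case it is slower than Random-Facet (Hansen & Zwick 2016), which makes at most $e^{2\sqrt n}$ expected steps (Gärtner 2002). Closest to our subject is the analysis of Klee–Minty cubes, where Random-Facet and Random-Edge both have quadratic worst-case expected time (Gärtner, Henk & Ziegler 1998, Balogh & Pemantle 2007). For APSA-cubes we know of no improvement on the original bounds.

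We now explain informally where the fractional exponents come from. The borders between blocks of equal bits behave as tokens that drift in a common direction and annihilate on collision. After time $t$ their spacing is about $\sqrt t$. When a token leaves through an end of the word, the direction reverses. If the cloud of tokens has free play $g$, then $g$ increases by about $\sqrt t$ every $g$ time units. Thus $g\approx t^{3/4}$, and the cloud disappears at time $n^{4/3}$, after about $\int_0^{n^{4/3}}n\,t^{-1/2}dt\approx n^{5/3}$ individual moves.

The difficulty is that every annihilation also reverses the direction and creates a new token. Most of our work goes into showing that this feedback changes neither the exponents nor the constants.

The $t^{-1/2}$ density law and the use of two-point correlations are classical (Glauber 1963, Bramson & Griffeath 1980). Schütz (1995) showed that a constant drift does not affect the number of annihilating particles on a ring. Lemma 6.1 adapts these ideas to a drift that depends on the past of the process.

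## 2 APSA-Cube Basics

A *block* of $x\in\{0,1\}^n$ is a maximal run of equal bits. Define classes $G_0,\dots,G_n$, each with two padding bits, as follows.

| $i\bmod 4$ | $x\in G_i$ if and only if | padding $(x_0,x_{n+1})$ |
|---|---|---|
| 0 | $x$ has $i/2$ blocks of ones and $x_1=0$ | $(0,0)$ |
| 1 | $x$ has $(i+1)/2$ blocks of ones and $x_n=1$ | $(0,1)$ |
| 2 | $x$ has $i/2$ blocks of zeros and $x_1=1$ | $(1,1)$ |
| 3 | $x$ has $(i+1)/2$ blocks of zeros and $x_n=0$ | $(1,0)$ |

**Definition 2.1 (Björklund et al. (2002))** *Let $S(x)=\{1\le z<n:x_z\ne x_{z+1}\}$. An* APSA-cube *is an injective function that is larger on classes of smaller index and, within $G_i$, is larger where $(-1)^i\sum_{z\in S(x)}z-n|S(x)|$ is smaller.*

A switch of one coordinate is *profitable* if it increases the function.

**Definition 2.2** *A* state *consists of tokens on distinct sites of $\{0,\dots,n\}$ and a direction $d=\pm1$. The* front *is site $n$ if $d=1$ and site $0$ otherwise, and it must be empty. The other end is the* rear*. A* move *shifts some tokens by $d$, after which the following* reversals *are applied as long as possible.*

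- Exit. *If a token is at the front, remove it and negate $d$.*
- Annihilation. *Otherwise, if two tokens share a site, remove the leftmost such pair, create a token at the front, and negate $d$.*

Each reversal lowers the number of tokens by one. To $x\in G_i$, with its padding, we assign the direction $(-1)^{i+1}$ and the tokens $W(x)=\{0\le z\le n:x_z\ne x_{z+1}\}$. Shifting a token between sites $z-1$ and $z$ corresponds to switching coordinate $z$.

**Lemma 2.3** *The profitable switches at $x$ are exactly the shifts of its tokens. Making any set of them corresponds to a move of Definition 2.2. Every set of coordinates is the set of profitable switches of exactly one vertex.*

*Proof.* By the table, $W$ is a bijection from $G_i$ to the $i$-sets of sites avoiding the front. So $|G_i|=\binom ni$. Passing from the padding of $G_i$ to that of $G_{i-1}$ flips the padding bit at the front, which gives $x\in G_i$ a total of $i+1$ borders. Thus consecutive classes are disjoint. Since $|S(x)|\in\{i-1,i\}$ on $G_i$, the classes partition the cube.

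Switch the coordinates corresponding to a move. The following invariant holds after the shift and is preserved by both kinds of reversal: if there are $j$ tokens, then $d=(-1)^{j+1}$, and the sites holding an odd number of tokens are the borders of the new word under the padding of $G_j$. Hence the final state is that of the new word.

A single shift is profitable, because it either lowers the class or lowers the expression in Definition 2.1. These shifts account for all $\sum_i i\binom ni=n2^{n-1}$ edges of the cube, so no other switch is profitable. The last assertion follows from the bijection $W$. □

In particular, the algorithms below behave identically on all APSA-cubes of a given dimension.

## 3 Algorithms and Their Running Times

We keep the names used by Björklund et al. (2002).

**1)** The *Random Multiple Switches Algorithm* (RMSA) makes each profitable switch independently with probability $1/2$.

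**2)** The *Random Single Switch Algorithm* (RSSA) makes one profitable switch, chosen uniformly.

**3)** *Kalai–Ludwig's Randomized Algorithm* (KLRA) fixes a uniformly chosen coordinate and optimizes recursively on the resulting facet. If switching that coordinate is then profitable, it switches it and recurses on the opposite facet. Its steps are its switches.

**Theorem 3.1** *Start from a uniformly random vertex of an $n$-dimensional APSA-cube. As $n\to\infty$, the numbers of steps satisfy*
$$\frac{T_{\rm RMSA}}{n^{4/3}}\to\Big(\frac9{4\pi}\Big)^{1/3}\approx0.895,\qquad \frac{T_{\rm RSSA}}{n^{5/3}}\to\frac3{10}\Big(\frac3{\pi^2}\Big)^{1/3}\approx0.202,$$
*in probability and in mean.*

**Theorem 3.2** *From a uniformly random vertex of an APSA-cube, the KLRA makes $(5/72+o(1))n^2$ expected steps. It makes $O(n^2)$ steps from every vertex, for all outcomes of its random choices.*

Together with Corollary 4.3, these theorems give the following expected numbers of steps from the worst starting vertex of an APSA-cube.

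| Algorithm | Björklund et al. (2002) | This paper |
|---|---|---|
| RMSA | $O(n^2)$ | $\Theta(n^{4/3})$ |
| RSSA | $O(n^3)$ | $\Theta(n^{5/3})$ |
| KLRA | $O(n^3)$ | $\Theta(n^2)$ |

Sections 4–6 prove Theorem 3.1, and Section 7 proves Theorem 3.2.

## 4 Upper Bounds for the RMSA and the RSSA

### 4.1 A Common Time Scale

For the RSSA, let each token move at rate one in continuous time, and put $v=1$. For the RMSA, time counts steps, integrals over time mean sums, and $v=1/2$. These dynamics make sense from every state of Definition 2.2. Let $\kappa(t)$ be the number of tokens at time $t$. Once all tokens are gone, $d$ stays constant.

Let $s(t)$ be the value of $-d$ just before time $t$, and put
$$X(t)=v\int_0^t s(u)\,du .$$
The *place* of a token at site $y$ is $y+X(t)$. It is a martingale with jumps at most one and variance rate at most one. By Bernstein's inequality for martingales, it varies by more than $\sqrt t\log n$ during a time $t\ge\log^2n$ only with *negligible* probability, meaning $n^{-\omega(1)}$. Only $O(n)$ tokens ever exist.

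The *pair walk* makes steps $+1$ and $-1$, each with rate (RSSA) or probability (RMSA) $v^2$. Let $H_r$ be its hitting time of $0$ from $r$, with density $q_r$. We use the standard estimates
$$\rho(t):=\tfrac12\Pr(H_1>t)\sim\frac1{2v\sqrt{\pi t}},\qquad q_1(t)=\Theta(t^{-3/2})\quad(t\to\infty),\tag{1}$$
$$q_r(t)=O(1/t),\qquad \int|q_r(t+h)-q_r(t)|\,dt=O(\sqrt h/r).\tag{2}$$
For (2), the reflection principle gives $q_r(t)=\frac{2v^2}\pi\int_0^\pi\sin(r\xi)\sin\xi\;\psi_t(\xi)\,d\xi$, where $\psi_t=e^{-2t(1-\cos\xi)}$ for the RSSA and $\psi_t=\cos^{2t-2}(\xi/2)$ for the RMSA. So $q_r$ is $O(1/t)$, and its derivative or difference is $O(1/t^2)$. For $h\le r^2$, split the integral in (2) at $r\sqrt h$ and use $\Pr(H_r\le t)=O(t/r^2)$. For larger $h$ the bound is trivial.

A *ghost* is the system obtained by deleting specified tokens at a stopping time, keeping $d$.

**Lemma 4.1** *A ghost can be coupled with the real system so that all other tokens and all reversals agree until a deleted token dies in the real system. Up to that moment:*

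*(a) if two tokens are deleted, their distance follows a pair walk independent of the ghost;*

*(b) if one token is deleted, it follows a walk which, given the ghost, occupies any specified site after time $t$ with probability $O(t^{-1/2})$.*

*Proof.* A token has no effect on the others before it dies. For (a) and the RSSA, use one clock for the shift that widens the pair and another for the shift that narrows it. For the RMSA, let each token's coin choose between the larger and the smaller of the displacements $0,d$. For (b), the ghost spends time at least $t/2$ in one of the two directions. The number of shifts in that direction is Poisson or binomial, and is independent of the other shifts. □

### 4.2 Thinning Out

Let $P_r(t)$ be the number of pairs of tokens at distance at most $r$.

**Lemma 4.2** *From any state with $k\ge1$ tokens, $\mathbb E\int_0^\infty P_r(t)\,dt=O(r^2k)$ for $r\ge1$. The expected time until $\kappa\le k/2$ is $O(\min(n^2/k^2,\,nk))$.*

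*Proof.* Let $Q_r(t)$ count gaps of length at most $r$ between consecutive tokens. By Lemma 4.1(a), with probability at least $1/2$ one end of such a gap dies within time $Cr^2$, for an absolute constant $C$. So $\mathbb EQ_r(t)$ is at most four times the expected number of deaths in $(t,t+Cr^2]$. There are at most $2k$ deaths altogether, whence $\mathbb E\int Q_r=O(r^2k)$.

If $m$ consecutive gaps have total length at most $r$, at least half of them have length at most $2r/m$. Thus $P_r\le2\sum_{m\le r}Q_{2r/m}$, and the first claim follows.

For $k\ge4$ we have $Q_{4n/k}\ge k/8$ while $\kappa\ge k/2+1$, and $Q_{8n/k}\ge k/8$ while $\kappa>k/2$. This gives the bound $O(n^2/k^2)$. The bound $O(nk)$ holds because the expected wait for a reversal is at most $n/v$. □

**Corollary 4.3** *From any state with $k$ tokens, the expected remaining time is $O(\min(nk,n^{4/3}))$, and the expected number of RSSA steps is $O(\min(nk^2,n^{5/3}))$. Also, $\mathbb E\kappa(t)=O(n/\sqrt t)$ for $0<t\le n^2$.*

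*Proof.* Sum Lemma 4.2 over dyadic ranges of $\kappa$, noting that the RSSA makes steps at rate $\kappa$. The same summation and Markov's inequality give $\Pr(\kappa(t)>j)=O(n^2/(j^2t))$. Sum this over $j$. □

We count idle RMSA steps. Omitting them would change the expectation by only $\sum_{j\ge1}2^{-j}O(n)=O(n)$.

## 5 Reversals During One Period

In this section we reset time and $X$ to zero and study a *period* $[0,\tau]$. Fix $c>0$ and assume
$$\varepsilon\le n^{-c},\qquad n^{0.9}\le\tau\le n^{1.4},\qquad \varepsilon^{-56}\le K\le\varepsilon^4\sqrt\tau .\tag{3}$$
Put
$$R=\sqrt\tau\log n,\qquad \ell=\varepsilon^3\tau/K,\qquad b=\varepsilon^{27}\tau .$$
For large $n$ we have $\ell\ge10R$ and $R\le\varepsilon n$. We round the parameters so that $1/\varepsilon$ and $b$ are integers, and divide $(0,\tau]$ into *windows* $I_j$ of length $b$.

Tokens present at time $0$ are *old*, and the others are *young*. A pair of old tokens is *close* if its initial distance is at most $5R$, and *very close* if it is at most $\varepsilon R$. We assume that the initial state is *sparse*: at most $K$ pairs are close and at most $\varepsilon K$ are very close.

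Let $\Omega$ be the event that during the period there are at most $K$ reversals and every token's place varies by at most $R$. An annihilation of two old tokens is *primary*. On $\Omega$, every primary annihilation in the period comes from a close pair.

### 5.1 The Timing of Annihilations

A primary annihilation is *crowded* if another reversal occurs at the same time, or if the token it creates is born within distance $\ell$ of another token. Let $B$ count the crowded primary annihilations in the period.

**Lemma 5.1** $\mathbb E[B\mathbf 1_\Omega]=O(\varepsilon K)$.

*Proof.* Very close pairs contribute at most $\varepsilon K$. Delete any other close pair at time $0$, and let $H$ be the hitting time of its pair walk. The event $H<\varepsilon^2\tau$ is negligible.

Let $\mathcal C$ be the set of times $t$ such that the ghost has made at most $K$ reversals before $t$, and either reverses at $t$ or has, just before $t$, a token at the rear or within $\ell+1$ of the front. A token near the front causes a reversal within expected time $O(\ell)$, unless one occurs sooner. A token stays at the rear for expected time $O(1)$. Hence $\mathcal C$ has expected measure $O(K\ell)$.

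A crowded annihilation of our pair on $\Omega$ requires $H\in\mathcal C$. By independence and (2), this has probability $O(K\ell/(\varepsilon^2\tau))=O(\varepsilon)$. □

Let $A(t)\le K$ count the times in $(0,t]$ at which a close pair annihilates. Let $\mathcal G_t$ be the history of $A$ and $d$ up to time $t$. The next lemma says that an observer who knows only this history sees annihilations at a nearly constant rate in each window.

**Lemma 5.2** *There are random variables $\lambda_j\ge0$ such that, for every $\mathcal G$-predictable $\Phi$ with $|\Phi|\le1$,*
$$\operatorname{Err}(\Phi):=\sum_j\ \sup_{\text{intervals }I\subseteq I_j}\Big|\int_I\Phi\,(dA-\lambda_j\,dt)\Big|$$
*has expectation $O(\varepsilon K)$.*

*Proof.* Put $\Phi=0$ outside $(0,\tau]$, $w=\varepsilon^8\tau$, and $r=\lfloor\varepsilon^3\sqrt\tau\rfloor$. We first show that
$$\mathbb E\int\big(\Phi(t)-\Phi(t-h)\big)\,dA(t)=O(\varepsilon K)\qquad(0<h\le w).\tag{4}$$
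It suffices to bound by $O(\varepsilon)$ the contribution of each close pair that is not very close. By Lemma 4.1(a) and (2), such a pair annihilates simultaneously with another close pair with probability $O(K/(\varepsilon^2\tau))=O(\varepsilon)$. So we may count the pairs separately.

Let $\sigma$ be the first time at which both tokens are alive at distance $r$. The pair can annihilate only if $\sigma<\infty$. In that case delete it at $\sigma$, and let $\tilde\Phi$ be $\Phi$ evaluated on the real history up to $\sigma$, continued by that of the ghost. If the pair annihilates, it does so at $H=\sigma+H_r$, and predictability gives $\Phi=\tilde\Phi$ up to and including $H$. Given the past and the ghost, (2) shows that $\tilde\Phi(H)-\tilde\Phi(H-h)$ has mean $O(\sqrt w/r)=O(\varepsilon)$.

It remains to bound the probability that $\sigma<\infty$ and the two tokens do not annihilate each other. One of them then dies first. Except with negligible probability, this happens after time $\varepsilon^2\tau$. By gambler's ruin, except with probability $O(\varepsilon)$, its partner is then within distance $\varepsilon^2\sqrt\tau$. Now delete only the partner, at time $0$. This ghost determines the time and site of the death. By Lemma 4.1(b), the partner is that near with probability $O(\varepsilon^2\sqrt\tau/\sqrt{\varepsilon^2\tau})=O(\varepsilon)$. This proves (4).

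Averaging (4) over $h$ gives
$$\mathbb E\int\Phi\,(dA-a(t)\,dt)=O(\varepsilon K),\qquad a(t)=\frac{A(t+w)-A(t)}w.\tag{5}$$
Divide the period into $\varepsilon^{-9}$ parts of length $\varepsilon w$, each consisting of $\varepsilon^{-18}$ windows. The total variation of $a$ is at most $2K/w$. So replacing $a$ on each part by its value $a_0$ at the start of that part costs $O(\varepsilon K)$.

Let $\lambda_j$ and $\lambda_j'$ be the conditional expectations of $a_0$ given $\mathcal G$ at the start and at the end of $I_j$. Replacing $a_0$ by $\lambda_j'$ on $I_j$ leaves the expectation in (5) unchanged. Within a part, the differences $\lambda_j'-\lambda_j$ are increments of a martingale bounded by $K/w$. By orthogonality and Cauchy–Schwarz, their absolute values have expected sum at most $\varepsilon^{-9}K/w$. Replacing every $\lambda_j'$ by $\lambda_j$ therefore costs at most $b\,\varepsilon^{-18}K/w=\varepsilon K$.

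Thus (5) holds, uniformly in $\Phi$, with the predictable step function $\lambda$ in place of $a$. Let $\hat A$ be the compensator of $A$ with respect to $\mathcal G$. The signed measure $d\hat A-\lambda\,dt$ has a predictable sign (Jacod & Shiryaev 2003, Proposition I.3.13). Taking this sign for $\Phi$ shows that its expected total variation is $O(\varepsilon K)$.

Finally, the martingale $\int\Phi\,d(A-\hat A)$ has variance at most $\mathbb E\int_{I_j}dA$ over $I_j$. By Doob's inequality and Cauchy–Schwarz, it contributes $O(\sqrt{K\varepsilon^{-27}})=O(\varepsilon K)$ to $\mathbb E\operatorname{Err}(\Phi)$. □

### 5.2 Balance at the Two Ends

An old token is *lost* if it exits or annihilates with a young token. It is lost *on the left* if that exit, or the birth of that young token, occurs at site $0$, and *on the right* otherwise. Let $L^+(t)$ and $L^-(t)$ be the sets of initial sites of the tokens lost on the left and on the right by time $t$. Let $\nu_j$ be the number of primary annihilations in $I_j$, and $o_j$ the oscillation of $X$ on the closure of $I_j$.

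**Theorem 5.3** *Assume (3) and a sparse initial state. There is a random variable $\Gamma$ with $\mathbb E[\Gamma\mathbf 1_\Omega]=O(\varepsilon K)$ such that the following hold on $\Omega$.*

*(a) If $\tau\le n/2$, then $\sum_j\nu_jo_j\le b\Gamma$.*

*(b) Let $\tau\ge\varepsilon^{-28}n$. For every $t\le\tau$ such that $X$ oscillates by at most $n-5R$ on $[0,t]$, at most $\Gamma$ young tokens are alive at time $t$, and*
$$\big||L^+(t)|-|L^-(t)|\big|\le\Gamma,\qquad \Big|\sum_{y\in L^+(t)}y+\sum_{y\in L^-(t)}(n-y)-\frac{vt}2\Big|\le n\Gamma .$$

*Proof.* Let $\chi$ be $X/n$ truncated to $[-1,1]$. We take for $\Gamma$ a large constant times
$$\varepsilon K+B+\operatorname{Err}(1)+\operatorname{Err}(s)+\operatorname{Err}(s\chi).$$

Consider the reversals up to time $t$, with $t=\tau$ in case (a). A reversal $e$ has sign $s_e=+1$ if the front just before it is site $0$, and $s_e=-1$ otherwise. Let $X_e$ be the value of $X$ at that time. The place of $e$ is $X_e$ or $X_e+n$, respectively. Signs alternate, so
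$$\Big|\sum_es_e\Big|\le1,\qquad 2\sum_es_eX_e=vt\pm X(t).\tag{6}$$

In a nonprimary annihilation, call the later-born token *absorbed* and the other one its *victim*. We divide the reversals into two kinds.

- A *removal* is an exit, or the birth of a token absorbed by time $t$. Its victim is the exiting token or the victim of the absorbed token, respectively.
- A *deposit* is the birth of any other token.

Different removals have different victims. Each victim is old or deposited, and is alive just before its removal. The old victims are exactly the lost tokens. A deposited token that has died by some time $t'\le t$ is the victim of a removal made by time $t'$.

Throughout its life, a victim's place is within $2R$ of the place of its removal. By the bound on the oscillation of $X$, the deposit and the removal of a token therefore have the same sign.

Each nonprimary annihilation absorbs exactly one token. So there are exactly as many deposits as primary annihilations. An absorbed token is born within $2R$ of its victim, so every uncrowded primary annihilation is a deposit. Call the remaining deposits *exceptional*. By this count, there are at most $B$ of them.

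*(a)* In a window, suppose that $X$ attains its minimum at $t_1$ and its maximum at $t_2>t_1$. The other order is symmetric. Let $D^\pm$ and $M^\pm$ count the deposits and removals of each sign in $(t_1,t_2]$.

A token deposited there with sign $+$ is either the victim of a removal there, or is alive within $R$ of site $0$ at time $t_2$. The victim of a removal there with sign $-$ is either deposited there, or is alive within $2R$ of site $n$ at time $t_1$. Let $F_j$ count the tokens falling under the two second alternatives. Then $(D^+-M^+)+(M^--D^-)\le F_j$. Since signs alternate,
$$2(D^+-D^-)\le F_j+1.$$

Among tokens that at some moment lie in an interval of length $2R$, the old ones are pairwise close, so there are $O(\sqrt K)$ of them. All the deposited ones except the eldest were born within $4R$ of another token, and so are exceptional. A deposited token is counted in at most two of the $F_j$, once for its birth and once for its removal. Hence
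$$\sum_j(F_j+1)=O(\varepsilon^{-27}\sqrt K+B)=O(\varepsilon K+B).$$

We have $\int_{t_1}^{t_2}s\,dt=o_j/v$. Also, $\int_{t_1}^{t_2}s\,dA$ equals $D^+-D^-$, up to errors whose sum over all windows is $O(B)$. Thus $\sum_j\lambda_jo_j=O(\varepsilon K+B+\operatorname{Err}(s))$. Since $o_j\le b$ and $\sum_j|\nu_j-b\lambda_j|\le B+\operatorname{Err}(1)$, claim (a) follows.

*(b)* The young tokens alive at $t$ are deposited, and the nonexceptional ones are at least $\ell-2R$ apart. So there are at most $B+1+2n/\ell=O(B+\varepsilon K)$ young tokens alive.

Let $\varphi$ be $1$ or $\chi$. Pairing the deposit of each dead token with its removal gives
$$\sum_es_e\varphi_e=\sum_{\substack{\text{removals with}\\ \text{old victim}}}s_e\varphi_e+2\int_0^ts\varphi\,dA+O\big(B+\varepsilon K+KR/n\big).$$
Because $vs\,dt=dX$ and $|X|\le n$, we have $\int_Is\varphi\,dt=O(n)$ for every interval $I\subseteq[0,t]$. (In discrete time the chain rule adds only $O(\tau/n)$.) Moreover, $\sum_j\lambda_j\le(K+\operatorname{Err}(1))/b$ and $n/b\le\varepsilon$. So the integral above is $O(\varepsilon K+\operatorname{Err}(1)+\operatorname{Err}(s\varphi))$.

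For an old victim with initial site $y$, the term $s_eX_e$ is $y+O(R)$ on the left and $n-y+O(R)$ on the right. Now apply (6). □

## 6 The RMSA and the RSSA from a Random Vertex

We now start at time $0$ from a uniform vertex. The initial tokens are called *originals*. Sites $1,\dots,n-1$ carry originals independently with probability $1/2$.

### 6.1 Counting Originals

Attach the clocks or coins to the sites of $\mathbb Z$. From each site of $\{0,\dots,n\}$ start a *walker*, which shifts by the current $d$ whenever its site fires and which ignores the ends. Walkers that meet stay together. An original follows its walker while it lives.

A *cluster* at time $t$ is a maximal set of starting sites whose walkers have merged. It is an interval, and it is *odd* if it initially held an odd number of originals. Let $N_J(t)$ count the odd clusters contained in an interval $J\subseteq[0,n]$. This number is nondecreasing in $J$ and nonincreasing in $t$.

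**Lemma 6.1** *For $n^{0.9}\le t\le n^{1.4}$,*
$$\mathbb E\big|N_J(t)-|J|\rho(t)\big|=O\big(\sqrt{n\rho(t)\log n}\big),\qquad \mathbb E\sup_J\big|N_J(t)-|J|\rho(t)\big|=O(n^{0.96}\rho(t)).$$

*Proof.* We may assume $J\subseteq[1,n-1]$. Put a particle at each site holding an odd number of walkers of originals from $J$. There are $N_J(t)+O(1)$ particles. Two-colour the edges of $\mathbb Z$ so that the colour changes exactly at particles. Let $C_r$ count the pairs of differently coloured edges at distance $r$. Then $C_0=0$, and $C_1$ is the number of particles.

When a site fires, the edge ahead of it copies the colour of the edge behind it. For either value of $d$, the drift of $C_r$ for $r\ge1$ is therefore $v^2(C_{r-1}-2C_r+C_{r+1})$. Let $p_t(r)$ be the probability that the pair walk from $1$ is at $r$ at time $t$ and has not hit $0$. Then
$$Y_u=\sum_rp_{t-u}(r)\,C_r(u)$$
is a martingale with $Y_t=C_1(t)$.

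We have $\sum_rp_t(r)=2\rho(t)$, $\sum_rr\,p_t(r)=1$, and $\mathbb EC_r(0)=|J|/2+O(r)$. Hence $\mathbb EC_1(t)=|J|\rho(t)+O(1)$ for all $t$.

Recolouring one edge changes $Y_u$ by at most $4\rho(t-u)$. Recolouring a half-line changes $Y_0$ by $O(1)$. The Efron–Stein inequality thus gives $\operatorname{Var}Y_0=O(n\rho(t)^2+1)$. Summing squared jumps, or using that inequality in each RMSA step, gives
$$\operatorname{Var}(Y_t-Y_0)=O\Big(\int_0^t\frac{n\,du}{\sqrt{u+1}\,(t-u+1)}\Big)=O(n\rho(t)\log n).$$
This proves the first bound. For the second, sum the first over all intervals with ends on a grid of mesh $n^{0.96}$, and use monotonicity in $J$. □

Put
$$\alpha(t)=\max_{[0,t]}X,\qquad\beta(t)=-\min_{[0,t]}X,\qquad g=\alpha+\beta,\qquad R_0=n^{0.7}.$$
Discarding a negligible event, we assume that the places of all tokens and walkers vary by at most $R_0$ up to time $10n^{4/3}$. Tokens born at site $0$ by time $t$ then have places at most $\alpha(t)+R_0$. Those born at site $n$ have places at least $n-\beta(t)-R_0$. We record three consequences.

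**(F1)** An original starting outside $[\alpha(t)-R_0,\ n-\beta(t)+R_0]$ is dead at time $t$. One starting in the *core* $(\alpha(t)+2R_0,\ n-\beta(t)-2R_0)$ can have died only together with another original.

**(F2)** If $J$ lies in the core, then $N_J(t)+O(1)$ originals from $J$ are alive. Indeed, originals that annihilate each other belong to one cluster, and a cluster has at most one survivor.

**(F3)** Let $t'<t''$ lie in one period, with $g(t'')\le n-10R_0$, and let $J\subseteq(\alpha(t')+2R_0,\ \alpha(t'')-2R_0)$. Then at least $N_J(t'')$ originals from $J$ are lost on the left during $(t',t'']$. Indeed, all originals from $J$ are dead at $t''$, so each odd cluster contains one that did not die with another original. It died after $t'$, by (F1). It was out of reach of site $n$, of the tokens born there, and of the tokens born by time $t'$. The symmetric statement holds on the right.

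### 6.2 The Early Part of the Run

**Lemma 6.2** *Let $n^{0.9}\le\theta\le n^{4/3}$ and $K=\varepsilon^{-1/4}\tau n\theta^{-3/2}$, and assume (3). Start a period at an independent uniform time $t_0\in[\theta,2\theta]$. With probability $1-O(\varepsilon^{1/5})$, its initial state is sparse, $\Omega$ holds, and $\Gamma\le\varepsilon^{1/2}\tau n\theta^{-3/2}$.*

*Proof.* By Lemma 4.2 and Corollary 4.3, the quantity
$$P_{5R}(t_0)+\varepsilon^{-1}P_{\varepsilon R}(t_0)+\kappa(t_0)-\kappa(t_0+\tau)$$
has expectation $O(R^2\,\mathbb E\kappa(\theta)/\theta)=O(\varepsilon^{1/4}K\log^2n)$. Apply Markov's inequality to it and to $\Gamma\mathbf 1_\Omega$. □

**Lemma 6.3** *In probability, $g(n^{4/3}/\log n)=o(n)$.*

*Proof.* It suffices to prove this for $g$ stopped at the first time $\zeta$ when $g\ge n/4$. Since $g(t)\le t$, we may begin at time $n^{0.99}$. We let $\theta$ run through a doubling sequence.

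*Case $n^{0.99}\le\theta\le n^{1.0001}$.* Take $\varepsilon=n^{-0.001}$ and $\tau=n^{0.95}$. Then $n^{0.44}\le K\le n^{0.47}$, so (3) holds. If $t_0<\zeta$, the middle third $J$ of $[0,n]$ remains in the core throughout the period. By (F1) and (F2), $2\nu_j$ is at least the decrease of $N_J$ over $I_j$, minus $O(1)$.

By (1), the decrease of $|J|\rho$ over a window is of order $nb\theta^{-3/2}\ge n^{0.42}$. The errors in Lemma 6.1 have mean $O(n^{0.26})$, and there are $O(n^{0.027})$ windows. So with probability $1-O(\varepsilon)$, every $\nu_j$ is at least a constant times $nb\theta^{-3/2}$. Theorem 5.3(a) and Lemma 6.2 then give $\sum_jo_j=O(\varepsilon^{1/2}\tau)$, except with probability $O(\varepsilon^{1/5})$.

The expected increase of the stopped $g$ over the period is therefore $O(\varepsilon^{1/5}\tau)$. Since $t_0$ is uniform, its expected increase over $[\theta,2\theta]$ is $O(\varepsilon^{1/5}\theta+\tau)$. These bounds sum to $o(n)$.

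*Case $n^{1.0001}/2\le\theta\le n^{4/3}/\log n$.* Take $\varepsilon=n^{-10^{-6}}$ and $\tau=3\theta$. The period covers $[2\theta,4\theta]$, and both (3) and $\tau\ge\varepsilon^{-28}n$ hold. Suppose that $\alpha$ increases by $D\ge n^{0.99}$ between $t_0$ and $\min(\zeta,t_0+\tau)$. Apply (F3) to $J=\alpha(t_0)+[D/2,\,3D/4]$.

At least $N_J(5\theta)$ originals are lost, each of which was at distance at least $D/3$ from site $0$ at time $t_0$. Except with polynomially small probability, Lemma 6.1 bounds $N_J(5\theta)$ below by a constant times $D/\sqrt\theta$, and Theorem 5.3(b) gives
$$D^2/\sqrt\theta=O(\tau+n\Gamma),\qquad\text{so}\qquad D=O(\theta^{3/4}+\varepsilon^{1/4}n).\tag{7}$$
The same holds for $\beta$. The sum over the $O(\log n)$ values of $\theta$ is $o(n)$. □

### 6.3 The Limit Shape

Put $\bar\rho(u)=1/(2v\sqrt{\pi u})$ and $u_*=\big(3/(8v^2\sqrt\pi)\big)^{2/3}$. For both algorithms, $u_*<1$.

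**Theorem 6.4** *From a uniformly random vertex, for every fixed $0<u<u_*$, in probability,*
$$\frac{g(un^{4/3})}n\to\Big(\frac u{u_*}\Big)^{3/4},\qquad \frac{\kappa(un^{4/3})}{n^{1/3}}\to\Big(1-\Big(\frac u{u_*}\Big)^{3/4}\Big)\bar\rho(u).$$

*Proof.* Use one period, with $\theta=n^{4/3}/(2\log n)$, $\tau=n^{4/3}$, and $\varepsilon=n^{-10^{-6}}$. Then $\Gamma=o(n^{1/3})$ by Lemma 6.2, and $g(t_0)=o(n)$ by Lemma 6.3. Fix $0<\delta<1$. Let $\zeta$ be the first time when $g\ge(1-\delta)n$, or $n^{4/3}$ if that is earlier. Error terms below are in probability, uniformly over times in $[\eta n^{4/3},\zeta]$, for each fixed $\eta>0$.

By Lemma 6.1 and monotonicity, $N_J(t)=|J|\rho(t)+o(n^{1/3})$, uniformly also in $J$. Each of the following groups has only $o(n^{1/3})$ living members.

- *Young tokens*, by Theorem 5.3(b).
- *Old tokens that are not originals.* At time $t_0$ they lie within $g(t_0)+R_0=o(n)$ of the ends. Start new walkers from all those sites. Adjacent walkers are still distinct at time $t$ with probability $2\rho(t-t_0)$. So $o(n^{1/3})$ distinct walkers remain, each carrying at most one token.
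- *Originals starting in any interval of length $10R_0$.* By sparseness, only $O(\sqrt KR_0/R)=O(n^{0.21})$ of them are alive at $t_0$.

Hence (F1) and (F2) give
$$\kappa(t)=(n-g(t))\rho(t)+o(n^{1/3}).\tag{8}$$

Write $\Delta$ for increments over $(t',t'']$. Up to $o(n^{1/3})$, the number of tokens lost on the left in this interval is at least $\Delta\alpha\,\rho(t'')$ by (F3), and at most $\Delta\alpha\,\rho(t')$ by (F1) and (F2). All but $o(n^{1/3})$ of them were within $o(n)$ of $[\alpha(t'),\alpha(t'')]$ at time $t_0$. The symmetric statements hold on the right.

By Theorem 5.3(b), the numbers lost on the two sides equal a common value $m$, up to $o(n^{1/3})$. The same theorem gives $m\,g(t')\le v\Delta t/2\le m\,g(t'')$, up to $o(n^{4/3})$. Therefore
$$g(t')\,\Delta g\,\rho(t'')-o(n^{4/3})\le v\,\Delta t\le g(t'')\,\Delta g\,\rho(t')+o(n^{4/3}).\tag{9}$$

Put $\gamma_n(u)=g(\min(un^{4/3},\zeta))/n$. The argument for (7), applied from $t_0$, gives $\gamma_n(u)=O(u^{3/4})+o(1)$. From any sequence of dimensions, pass to a subsequence along which all the error terms vanish almost surely. For each outcome, Helly's theorem gives a further subsequence with $\gamma_n\to\gamma$ pointwise and $\zeta/n^{4/3}\to z$. The last bound implies $\gamma(0+)=0$ and $z>0$.

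The right inequality in (9) shows that $\gamma>0$ on $(0,z)$. The left one then shows that $\gamma$ is locally Lipschitz there, and, taking $t''=\zeta$, that $g(\zeta)/n\to\gamma(z-)$. Letting the interval shrink in (9) gives
$$\gamma\gamma'=v/\bar\rho=2v^2\sqrt{\pi u}.$$
Thus $\gamma(u)=(u/u_*)^{3/4}$ on $(0,z)$. Since $\gamma\le1-\delta$, we have $z<u_*<1$, and so $\gamma(z-)=1-\delta$. The limit is therefore unique. Let $\delta\to0$ and use (8). □

*Proof of Theorem 3.1.* By Theorem 6.4, for $u<u_*$ the run lasts beyond time $un^{4/3}$ with probability tending to one. Given $\eta>0$, choose $u$ so close to $u_*$ that at most $\eta n^{1/3}$ tokens then remain, again with probability tending to one. By Corollary 4.3, the rest of the run takes expected time $O(\eta n^{4/3})$, and $O(\eta^2n^{5/3})$ expected steps for the RSSA. For $v=1/2$ this gives $T_{\rm RMSA}/n^{4/3}\to u_*=(9/4\pi)^{1/3}$.

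For the RSSA, the number of steps differs from $\int\kappa\,dt$ by a martingale of variance $O(n^{5/3})$. Times below $\eta n^{4/3}$ contribute $O(\sqrt\eta\,n^{5/3})$ in expectation, by Corollary 4.3. Since $\kappa$ is monotone, Theorem 6.4 with $v=1$ yields
$$\frac{T_{\rm RSSA}}{n^{5/3}}\to\int_0^{u_*}\frac{1-(u/u_*)^{3/4}}{2\sqrt{\pi u}}\,du=\frac35\sqrt{\frac{u_*}\pi}=\frac3{10}\Big(\frac3{\pi^2}\Big)^{1/3}.$$

Corollary 4.3 holds from every state. By the Markov property, both normalized step counts therefore have uniformly exponential tails, which gives convergence in mean. □

## 7 The Kalai–Ludwig Algorithm

Unfolding the recursion gives a known equivalent form of the KLRA (cf. Friedmann, Hansen & Zwick 2014). Keep an ordering of the coordinates, initially uniform. In each step, switch the first profitable coordinate and uniformly reshuffle the coordinates preceding it.

*Proof of Theorem 3.2.* Let $Z_m$ consist of the last $m$ coordinates in the initial ordering. For $m=n,\dots,0$, the run passes through the optimum of the face in which $Z_m$ is fixed at its starting values. *Stage $m$* leads from this optimum to the next one. If the coordinate $z\in Z_m\setminus Z_{m-1}$ is profitable, the stage switches it and then optimizes with $Z_m$ fixed again. Otherwise the stage is empty.

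The coordinates in $Z_m$ cut the sites into $m+1$ *segments*. At the start of the stage, each token is blocked at the forward end of its segment, and the segment containing the front is empty. Switching $z$ transfers one token to the next segment. Only tokens that share a segment or lie in an end segment can die, so at most three reversals follow. Between reversals there are at most $2n$ moves. Each stage thus has $O(n)$ steps, which proves the second assertion.

Now start from a uniform vertex. The $2^m$ faces fixing $Z_m$ are equally likely. By Lemma 2.3, their optima have distinct sets of profitable switches, all contained in $Z_m$. So this set is a uniform subset of $Z_m$, independently of the ordering. Reflect the picture when $d=-1$, which preserves this distribution. Then the $m$ segments not containing the front are occupied independently with probability $1/2$.

Let $m/n\to\mu\in(0,1)$. The numbers of free coordinates in any fixed collection of segments converge to independent geometric variables, with $\Pr(\ge l)=(1-\mu)^l$. Their tails are uniformly exponential, so we may pass to this limit in expectations.

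With probability $1-o(1)$, neither segment adjacent to $z$ is an end segment. Unless both are occupied, the stage costs $O(1)$ in expectation. With probability $1/4$ both are occupied, and their tokens annihilate. The stage then ends with the direction reversed, and every other token in an inner segment has crossed its segment. These crossings take $(1-\mu)n/2+o(n)$ expected steps.

If the original rear segment is empty, there is no further cost of order $n$. Otherwise, which happens with overall probability $1/8$, the annihilation is followed by three sweeps:

1. The first sweep lasts until the token of the original rear segment exits.
2. The second goes back, until the newborn token exits.
3. The third completes the crossings.

The extra cost is twice the number of moves that the inner tokens make in the second sweep. We compute this number.

At the annihilation, the free coordinates outside the two emptied segments are in uniform order, by symmetry. Represent this order by independent uniform labels in $[0,1-\mu]$. In the limit, each segment is then a sequence of independent uniform labels in $[0,1]$, cut off before the first one that exceeds $1-\mu$. Let $a$ be the largest label in the original rear segment, or $0$ if there is none. Then
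$$\Pr(a\le y)=\sum_{l\ge0}\mu y^l=\frac\mu{1-y}\qquad(0\le y\le1-\mu).$$

All available moves through labels below $a$ are made before the coordinate labelled $a$ is switched. No larger label is used before the exit. So in the first sweep, each other token advances until it meets a label above $a$ or the end of its segment. Given $a$, the distances are independent, with $\Pr(\ge l)=a^l$.

The coordinates these tokens have passed are now again in uniform order. The second sweep therefore has the same description, with $a$ in place of $1-\mu$, and with the stretch covered by the newborn token in place of the rear segment. Its threshold $a'$ satisfies $\Pr(a'\le y\mid a)=(1-a)/(1-y)$ for $0\le y\le a$. Given $a$ and $a'$, an inner token makes $a'/(1-a')$ expected moves in this sweep.

Let $U,U'$ be independent and uniform on $[0,1]$. The two distribution formulas say that $1/(1-a)$ is distributed as $\max(1,U/\mu)$, and $1/(1-a')$ as $\max(1,UU'/\mu)$. There are $\mu n/2+o(n)$ inner tokens in expectation. The expected cost of the stage, divided by $n$, therefore tends to
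$$\frac14\cdot\frac{1-\mu}2+\frac18\cdot2\cdot\frac\mu2\;\mathbb E\Big(\frac{UU'}\mu-1\Big)^+=\frac{1-\mu}8+\frac{\mathbb E(UU'-\mu)^+}8 .$$
By dominated convergence, the expected total divided by $n^2$ tends to the integral of this expression over $\mu\in(0,1)$, which is
$$\frac1{16}+\frac{\mathbb E(UU')^2}{16}=\frac1{16}+\frac1{144}=\frac5{72}.\qquad□$$

## 8 Comparison with Experimental Data

The table lists the averages reported by Björklund et al. (2002, Appendix A), with our leading terms in parentheses.

| $n$ | RMSA | RSSA | KLRA |
|---|---|---|---|
| 16 | 28.2 (36.1) | 33.2 (20.5) | 31.7 (17.8) |
| 24 | 50.0 (61.9) | 63.8 (40.3) | 63.4 (40.0) |
| 32 | 74.7 (90.9) | 101.3 (65.1) | 104.8 (71.1) |

In these rows the differences are close to $-n/2$, $n^{4/3}/3$, and $0.3\,n\ln n$, respectively. This is only an observation, and we have not proved any second-order terms.

The near tie between the RSSA and the KLRA is an effect of the small dimensions. By Theorems 3.1 and 3.2, the KLRA is slower on APSA-cubes by a factor of order $n^{1/3}$.
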